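# How Many Channels Are the Skipped Connections of an Encoder-Decoder CNN Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Skipped connections are a standard part of encoder-decoder convolutional neural networks (CNNs). Ye and Sung (2019) argued, by counting activation patterns, that they add considerable expressive power. Such a count does not say how much wider a network without them must be to compute the same map. We determine this factor up to constants for pooling-free ReLU networks on 2-D images, with $\kappa$ encoder and $\kappa$ decoder layers, at equal depth and filter size. For the usual symmetric connections it is $\Theta(\log\kappa)$, and it drops to at most $5$ if an arbitrarily small error is allowed. Attaching the same connections in a different order raises it to $\Theta(\sqrt\kappa)$, even with constant error. No set of encoder-to-decoder connections does better.

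## 1. Introduction

Encoder-decoder CNNs (E-D CNNs) for segmentation and image restoration usually pass each encoder feature directly to the mirror-image decoder layer (Ronneberger et al., 2015; Mao et al., 2016). If the middle layer has lower dimension than the input, these connections clearly supply information that would otherwise be lost. Their role is less clear when nothing is compressed, which is the regime recommended by Ye and Sung (2019).

Theorem 5 of that paper addresses this point. Its count of linear representations gains a factor $2^{\sum_l s_l}$ from skipped branches of dimensions $s_l$. However, comparing two counts does not produce a map that one architecture computes and the other cannot. Without pooling, the same formula gains about as much from doubling the channels. On the other hand, the obvious way to remove the connections is to forward every skipped feature, which multiplies the channels by about $\kappa$.

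We close this gap, and so find how far the expressiveness claim can be strengthened. Our findings are as follows.

- Every E-D CNN with symmetric skipped connections and no pooling is a limit of CNNs without skipped connections that have five times the channels. This extends to pooling that satisfies the frame condition.
- For exact representation, a factor $O(\log\kappa)$ suffices. On 2-D images, a factor $\Omega(\log\kappa)$ is necessary.
- A factor $O(\sqrt\kappa)$ suffices even if every encoder layer is connected to every decoder layer.
- One connection per layer, in transposed order, already forces $\Omega(\sqrt\kappa)$. This holds for exact representation in 1-D, and in 2-D for every error below that of a constant predictor.

The proofs are collected in the Appendix.

## 2. Related Works

The effect of deleting or rerouting long skipped connections has been studied mostly by experiment (Drozdzal et al., 2016; Wang et al., 2022). Mijoski and Karbevski (2026) ask whether a residual connection can be absorbed exactly at equal width. A connection of that kind costs only a constant factor to remove. For E-D CNNs without a bottleneck, we know of no earlier lower bound on the factor that grows with depth.

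Our upper bounds adapt known ways to save memory. Reversible networks recover features by running layers backwards (Gomez et al., 2017), and a momentum term makes a layer reversible (Sander et al., 2021). Lensink et al. (2019) use reversibility and wavelet pooling to design an architecture without long connections. Recomputation from checkpoints appears in Griewank (1992) and Chen et al. (2016). Parallel schedules with logarithmic memory are due to Coppersmith and Jakobsson (2002) and Walther (2004), among others. We describe such schedules by rectilinear Steiner arborescences (Rao et al., 1992).

The logarithmic lower bounds in that literature concern procedures that only store and recompute the given states. They do not apply to a network that may mix its features, and Theorem 1 shows that mixing can help. Our lower bounds allow arbitrary weights.

We borrow four ideas for them. Counting the information that enters the light cone of a corner comes from cellular automata (Cole, 1969; Terrier, 1999). Measuring information by Jacobian rank follows Abelson (1980), and the use of the Borsuk–Ulam theorem follows DeVore et al. (1989). The degree count in Lemma 12 is in the spirit of Forney (1975). Polynomial spaces like those in that lemma appear in Boralevi et al. (2017), but the bound itself is new to our knowledge.

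## 3. Encoder-Decoder CNNs

### 3.1 Definition

#### 3.1.1 Basic architecture

A signal assigns a vector of channels to each pixel of $\mathbb Z_m$ (1-D) or $\mathbb Z_m^2$ (2-D). Fix a filter size $r=2\rho+1\ge3$. A *convolution* is a map
$$(Az)(p)=\beta+\sum_{\|h\|_\infty\le\rho}A_h\,z(p+h)$$
with matrices $A_h$ and a bias $\beta$. We write $\sigma$ for the ReLU and $[n]=\{1,\dots,n\}$.

A *plain CNN* of depth $L$ has no skipped connections:
$$z^0=x,\qquad z^t=\sigma(A^tz^{t-1}),\quad t\in[L].$$
In a *local network*, more generally, $z^t(p)$ is any continuous function of the values $z^{t-1}(p+h)$ with $\|h\|_\infty\le\rho$. The function may depend on $t$ and $p$. We call the network *piecewise affine* if each of these functions has finitely many polyhedral affine pieces.

#### 3.1.2 E-D CNN with skipped connections

A *wiring* is a map $\pi:[\kappa]\to[\kappa]$. A $q$-channel E-D CNN with wiring $\pi$ is the map $F(x)=\tilde\xi^0$ defined by
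$$
\begin{aligned}
\xi^0&=x, & \xi^l&=\sigma(E^l\xi^{l-1}), && l=1,\dots,\kappa,\\
\tilde\xi^\kappa&=\xi^\kappa, & \tilde\xi^{j-1}&=\sigma\big(D^j\tilde\xi^j+\tilde S^j\xi^{\pi(j)}\big), && j=\kappa,\dots,1.
\end{aligned}\tag{1}
$$
All features have $q$ channels. The maps $E^l,D^j,\tilde S^j$ are convolutions, and $\tilde S^j$ has no bias. We single out three cases.

- The *symmetric* wiring is $\pi(j)=j$, as in Ye and Sung (2019).
- For $\kappa=k^2$, the *transposed* wiring is $\pi(1+a+kb)=1+b+ka$, where $0\le a,b<k$.
- A *dense* network has $\sum_{l=1}^\kappa\tilde S^{j,l}\xi^l$ in place of $\tilde S^j\xi^{\pi(j)}$. This includes every wiring.

In Theorem 1 we also allow pooling, with $q_l$ channels at level $l$:
$$
\xi^l=\sigma(\Phi^{l\top}E^l\xi^{l-1}),\qquad \chi^l=\sigma(E^l\xi^{l-1}),\qquad 
\tilde\xi^{l-1}=\sigma\big(D^l\tilde\Phi^l\tilde\xi^l+\tilde S^l\chi^l\big).\tag{2}
$$
The pooling $\Phi^{l\top}$ applies the same linear map to each channel. It may split a channel into several sub-band channels, which the linear unpooling $\tilde\Phi^l$ merges again.

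### 3.2 Parameterization and cost

Ye and Sung use the same decoder filter on both branches, so that $\tilde S^j$ is the linear part of $D^j$. Our upper bounds include this case. Our lower bounds transfer to it after tripling the hidden channels. Indeed, place $\xi^1,\dots,\xi^{\kappa-1}$ in one group of channels, $\xi^\kappa$ in a second, and $\tilde\xi^{\kappa-1},\dots,\tilde\xi^1$ in a third. Both summands are then pointwise linear functions of $\tilde\xi^j+\xi^{\pi(j)}$.

If $z^t$ has $w_t$ channels, the *width* and *total channel count* are
$$w=\max_t w_t,\qquad Q=\sum_{t=0}^{L-1}w_t\le Lw .$$
We measure a wiring by the number of $k\times k$ grid squares that its graph meets:
$$N_k(\pi)=\#\big\{(\lceil j/k\rceil,\lceil\pi(j)/k\rceil):j\in[\kappa]\big\},\qquad \tau(\pi)=\max_{k\in[\kappa]}kN_k(\pi).$$
The symmetric wiring has $\tau\le2\kappa$. The transposed wiring has $N_{\sqrt\kappa}=\kappa$, so $\tau\ge\kappa^{3/2}$.

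In all lower bounds, $q\ge4$, $\kappa\ge2$, and inputs have entries in $[0,1]$. The competing network has depth $L=2\kappa+\Delta$ with $\Delta\ge0$, and $m\ge2rL$.

## 4. Theoretical Analysis of Skipped Connections

### 4.1 Approximation under the frame condition

We begin with the architecture of Ye and Sung. If pooling loses no information, a small perturbation makes the encoder reversible. The decoder can then regenerate the skipped features in exactly the order in which it uses them.

**Theorem 1.** *Let $F$ be given by (2). Suppose that $\tilde\Phi^l\Phi^{l\top}=I$ and that $E^l$ has at least $q_{l-1}$ output channels, for all $l$.*

*1) Suppose that each $\tilde\Phi^l$ commutes with $\sigma$, as happens with no pooling or with pixel rearrangement. Then $F$ is a uniform limit on compact sets of networks without skipped connections. These have the same depth, filter size and pooling, and at most $5q_l$ channels at level $l$.*

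*2) For general $\tilde\Phi^l$, the same holds if a pointwise ReLU layer with at most $6q_l$ channels is inserted after each unpooling.*

Thus no approximation lower bound can give these connections more than a constant advantage in channels, unless it also restricts the weights.

### 4.2 Exact representation

To represent $F$ exactly, we recompute features from stored ones.

**Proposition 2.** *Every network (1) equals a plain CNN of depth $2\kappa$ with*
$$Q\le 9q\,\tau(\pi)\,(\log_2\kappa+3).$$
*For the symmetric wiring, its width is at most $(13\lceil\log_2\kappa\rceil+14)\,q$.*

In view of Theorem 1, one might expect the logarithm to be removable. Our main lower bound shows that it is necessary.

**Theorem 3** (Value of symmetric skipped connections). *There is a $q$-channel 2-D network (1) with the symmetric wiring such that every plain CNN equal to it satisfies*
$$Q\ \ge\ \frac{q\kappa}{5r^2}\,\ln\frac{\kappa}{\Delta+1}.$$
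*At equal depth, therefore, $w\ge q\ln\kappa/(10r^2)$.*

The encoder in this example repeatedly blurs the image with a binomial filter. One input pixel, at a corner of the receptive field, selects the blur level that the decoder returns. That pixel influences only a thin tube of the relevant neurons of a plain CNN. The neurons bordering the tube must therefore supply every blur level. We show that this costs a harmonic sum of channels.

By Theorem 1, the proof cannot rely only on properties preserved under limits. It uses the exact zeros of the filter.

### 4.3 Other wirings

We next ask how much a different wiring can add. There is a universal limit.

**Proposition 4.** *Every dense $q$-channel network equals a plain CNN of depth $2\kappa$ and width at most $(3\lceil\sqrt\kappa\,\rceil+2)\,q$.*

The following bound attains this order. It allows any continuous activation and does not assume shared weights.

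**Theorem 5.** *For every wiring $\pi$ there is a $q$-channel 2-D network (1) with the following property. Every local network that approximates it with uniform entrywise error less than $1/2$ satisfies*
$$Q\ \ge\ \frac{q\,k^2N_k(\pi)}{120\,(k+\Delta+1)}\qquad\text{for all }k\in[\kappa].$$
*For the transposed wiring at equal depth, $w\ge q\sqrt\kappa/480$.*

The outputs tested in the proof lie in $[0,1]$, so a constant predicts them with error $1/2$. For exact representation, the same order of width is needed for 1-D signals.

**Theorem 6.** *There is a $q$-channel 1-D network (1) with the transposed wiring, no biases, and weights in $\{0,\pm1\}$, such that every piecewise affine local network equal to it has*
$$w\ \ge\ \frac{q\kappa}{25\sqrt\kappa+10\Delta}.$$

These results also locate every wiring up to a logarithm, and they separate wirings from each other.

**Corollary 7.** *Consider 2-D signals and depth $2\kappa$.*

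*1) In the worst case over $q$-channel networks with wiring $\pi$, the least total channel count of a plain CNN lies between $q\tau(\pi)/240$ and $9q\tau(\pi)(\log_2\kappa+3)$. This holds for every error tolerance in $[0,1/2)$.*

*2) A symmetrically wired network needs at least $q\sqrt\kappa/2400$ hidden channels to approximate the transposed network of Theorem 5 with error less than $1/2$.*

*Proof.* The first part combines Proposition 2 and Theorem 5. For the second, let the symmetric network have $w'$ hidden channels. If $w'\ge q$, Theorem 1 gives a plain CNN of width at most $5w'$ whose error is still less than $1/2$, and Theorem 5 applies. If $w'<q$, apply Theorem 1 instead with $\xi^1$ and $\tilde\xi^1$ as input and output, and forward $\xi^1$ in $w'$ further channels. This gives $Q\le q+(11\kappa-1)w'$, since the encoder layers in the proof of Theorem 1 use only four blocks. Theorem 5 gives $Q\ge q\kappa^{3/2}/240$. The claim is trivial for $q\sqrt\kappa\le2400$. Otherwise these two inequalities give it when $\kappa\ge207$. For smaller $\kappa$, the middle layer alone gives it: on the inputs of Lemma 8 with constant address, the network returns a shifted copy of $n\ge q/5$ data channels, so $w'\ge n$ by the Borsuk–Ulam theorem. ∎

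## 5. Discussion and Conclusion

We have measured skipped connections by the channels needed to replace them. For pooling-free 2-D networks, at equal depth and fixed filter size, the worst-case factors are as follows.

| Wiring | Exact representation | Arbitrarily small error |
|---|---|---|
| Symmetric | $\Theta(\log\kappa)$ | at most $5$ |
| Transposed or dense | $\Theta(\sqrt\kappa)$ | $\Theta(\sqrt\kappa)$ |

The advantage that Ye and Sung attribute to symmetric connections is therefore unbounded in depth, but it is only logarithmic, and it becomes constant under approximation. Reordering the connections adds no parameters and gives the largest possible order of advantage.

These statements are asymptotic, and the constants are not meaningful at practical depths. The lower bounds cease to grow once $\Delta$ is proportional to $\kappa$. The weights in Theorem 1 diverge as the error tends to zero, so that theorem says nothing against the usefulness of skipped connections in training. In 1-D, we have determined neither the exact cost of the symmetric wiring nor the approximate cost of the transposed one.

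## References

- Abelson, H. (1980). Lower bounds on information transfer in distributed computations. *J. ACM* 27.
- Boralevi, A., van Doornmalen, J., Draisma, J., Hochstenbach, M., Plestenjak, B. (2017). Uniform determinantal representations. *SIAM J. Appl. Algebra Geom.* 1.
- Chen, T., Xu, B., Zhang, C., Guestrin, C. (2016). Training deep nets with sublinear memory cost. arXiv:1604.06174.
- Cole, S. N. (1969). Real-time computation by n-dimensional iterative arrays of finite-state machines. *IEEE Trans. Comput.* C-18.
- Coppersmith, D., Jakobsson, M. (2002). Almost optimal hash sequence traversal. *Financial Cryptography*.
- DeVore, R., Howard, R., Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Math.* 63.
- Drozdzal, M., et al. (2016). The importance of skip connections in biomedical image segmentation. arXiv:1608.04117.
- Forney, G. D. (1975). Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM J. Control* 13.
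- Gomez, A., Ren, M., Urtasun, R., Grosse, R. (2017). The reversible residual network. *NeurIPS*.
- Griewank, A. (1992). Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optim. Methods Softw.* 1.
- Lensink, K., Peters, B., Haber, E. (2019). Fully hyperbolic convolutional neural networks. arXiv:1905.10484.
- Mao, X., Shen, C., Yang, Y. (2016). Image restoration using very deep convolutional encoder-decoder networks with symmetric skip connections. arXiv:1603.09056.
- Mijoski, A., Karbevski, M. (2026). Can an MLP absorb its own skip connection exactly? arXiv:2604.23705.
- Rao, S., Sadayappan, P., Hwang, F., Shor, P. (1992). The rectilinear Steiner arborescence problem. *Algorithmica* 7.
- Ronneberger, O., Fischer, P., Brox, T. (2015). U-Net: Convolutional networks for biomedical image segmentation. *MICCAI*.
- Sander, M., Ablin, P., Blondel, M., Peyré, G. (2021). Momentum residual neural networks. *ICML*.
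- Terrier, V. (1999). Two-dimensional cellular automata recognizer. *Theoret. Comput. Sci.* 218.
- Walther, A. (2004). Bounding the number of processors and checkpoints needed in time-minimal parallel reversal schedules. *Computing* 73.
- Wang, H., Cao, P., Wang, J., Zaiane, O. (2022). UCTransNet: Rethinking the skip connections in U-Net from a channel-wise perspective with transformer. *AAAI*. arXiv:2109.04335.
- Ye, J. C., Sung, W. K. (2019). Understanding geometry of encoder-decoder CNNs. *ICML*. arXiv:1901.07647.

# Appendix

## A. Basic Definitions and Lemmas

A ReLU layer can copy a nonnegative signal. A signed signal $z$ is stored as the pair $z^\pm=(\sigma(z),\sigma(-z))$. Both $z$ and $|z|$ are linear in this pair.

For the lower bounds, put
$$n=\lfloor q/2\rfloor-1\ge q/5,\qquad \omega=(\rho,\rho),\qquad \Omega=[-2\rho L,2\rho L)^2 .$$
Sets of pixels consist of integer points. Since $m\ge2rL$, the window $\Omega$ embeds in the torus.

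**Lemma 8** (Selector). *Let $\pi$ be a wiring. Let $\Psi$ be a scalar 2-D filter of radius $\rho$ whose weights are nonnegative and sum to one. There is a network (1) that reads $n$ data channels $a$ and one address channel $c$, with the following property. If $c(p+2\kappa\omega)=j/\kappa$ with $j\in[\kappa]$, then $n$ output channels, depending only on $j$, take at $p$ the value*
$$(\Psi^{\pi(j)}a)(p+j\omega).$$

*Proof.* We use $2n+2\le q$ channels and set any other to zero. Let $\gamma^t(p)=\kappa\,c(p+t\omega)$. The features are
$$\xi^l=\big(\Psi^la,\ 0,\ (\gamma^l-\kappa)^\pm\big),\qquad 
\tilde\xi^j=\big(g^j,\ \bar g^j,\ (\gamma^{2\kappa-j}-j)^\pm\big).$$
Each address pair is obtained from the preceding one by a single layer. Define
$$g^{j-1}(p)=\sigma\Big((\Psi^{\pi(j)}a)(p+\omega)-\big|\gamma^{2\kappa-j}(p+\omega)-j\big|\Big).$$
Put $\bar g^{\kappa-1}=0$, and $\bar g^{j-1}(p)=(g^j+\bar g^j)(p+\omega)$ for $j<\kappa$. These updates have the form (1).

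At the output, $g^0(p)=G_1$ and $\bar g^0(p)=G_2+\dots+G_\kappa$, where
$$G_i=g^{i-1}(p+(i-1)\omega)=\sigma\Big((\Psi^{\pi(i)}a)(p+i\omega)-\big|\kappa c(p+2\kappa\omega)-i\big|\Big).$$
The filtered data lie in $[0,1]$. Hence $G_i=0$ for $i\ne j$, and $G_j$ is the stated value. ∎

For $1\le b\le\rho\kappa$, define the output block $B=[0,b)^2$ and
$$U_t=\big[\rho(2\kappa-t),\ \rho(L-t)+b\big)^2,\qquad 
H_t=\big[\rho(2\kappa-t-2),\ \rho(L-t)+b\big)^2\setminus U_t .$$
Then $B+2\kappa\omega\subset U_0$ and $|H_t|=4\rho(b+\rho\Delta+\rho)$.

**Lemma 9** (Tube). *In a 2-D local network, the output on $B$ is determined by $x|_{U_0}$ and the features $z^t|_{H_t}$, $0\le t<L$. These features do not depend on $x|_{U_0}$.*

*Proof.* We have $U_{t+1}+[-\rho,\rho]^2=U_t\cup H_t$ and $B\subset U_L$, so the first claim follows by induction. For $t<L$, the receptive fields of layer $t$ on $U_t\cup H_t$ lie in $\Omega$, so there is no wrap-around. A pixel of $H_t$ has some coordinate below $\rho(2\kappa-t)$. Throughout its receptive field that coordinate is below $2\rho\kappa$, so the field misses $U_0$. ∎

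## B. Proof of Theorem 1

Let $J_l$ pad $q_{l-1}$ channels with zeros up to the number of output channels of $E^l$. For $\epsilon\ge0$, put $u^0=x$, $v^0=0$, and
$$
\hat\theta^l=E^lu^{l-1}+\epsilon J_lv^{l-1},\qquad \theta^l=\Phi^{l\top}\hat\theta^l,
$$
$$
u^l=\sigma(\theta^l)-\epsilon\,\sigma(-\theta^l),\qquad v^l=\Phi^{l\top}J_lu^{l-1}.
$$
Define the decoder features by
$$y^\kappa=\sigma(\theta^\kappa),\qquad y^{l-1}=\sigma\big(D^l\tilde\Phi^ly^l+\tilde S^l\sigma(\hat\theta^l)\big).$$
The output $y^0$ is jointly continuous in $(\epsilon,x)$ and equals $F(x)$ at $\epsilon=0$. It therefore converges to $F$ uniformly on compact sets. It remains to compute it without skipped connections when $\epsilon>0$.

Encoder layer $l$ outputs $(\theta^l)^\pm$ and $(v^l)^\pm$, which take $4q_l$ channels. Both are obtained from the preceding layer by convolution, pooling and ReLU.

Decoder layer $l$ receives these pairs and $y^l$, at most $5q_l$ channels in all. The frame condition gives
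$$\hat\theta^l=\tilde\Phi^l\theta^l,\qquad u^{l-1}=J_l^\top\tilde\Phi^lv^l,\qquad v^{l-1}=\epsilon^{-1}J_l^\top\big(\hat\theta^l-E^lu^{l-1}\big).$$
Thus $u^{l-1}$ and $v^{l-1}$ are convolutions of the unpooled input. For $l\ge2$, the layer can output $(v^{l-1})^\pm$ and
$$(\theta^{l-1})^\pm=\big(\sigma(u^{l-1}),\ \sigma(-u^{l-1}/\epsilon)\big).$$

In case 1), $\sigma(\hat\theta^l)=\tilde\Phi^l\sigma(\theta^l)$ is part of the unpooled input, so the same layer also computes $y^{l-1}$. In case 2), the inserted layer forms $(\hat\theta^l)^\pm$, $(\tilde\Phi^lv^l)^\pm$ and $(\tilde\Phi^ly^l)^\pm$, after which the same formulas apply. The last layer outputs only $y^0$. ∎

## C. Proof of Proposition 2

Reserve $q$ channels in each layer for the main path $\xi^0,\dots,\xi^\kappa,\tilde\xi^{\kappa-1},\dots,\tilde\xi^0$. We must also make $\xi^{\pi(j)}$ available in layer $2\kappa-j$.

Let the point $(i,h)\in\mathbb N^2$ stand for a copy of $\xi^{i+1}$ in layer $i+h+1$. A step from $(i,h)$ to $(i+1,h)$ applies an encoder layer, and a step to $(i,h+1)$ copies. Starting from $(0,0)$, we must reach the *requests*
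$$\big(\pi(j)-1,\ 2\kappa-j-\pi(j)\big),\qquad j\in[\kappa].$$

The requests lie in $[0,K)^2$, where $K=2^{\lceil\log_2\kappa\rceil+1}$. Consider each dyadic square of side $k<K$ that contains a request. Join the lower left corner of its parent to its own lower left corner by a monotone lattice path. This path has at most $2k$ steps.

The union $\mathcal T$ of these paths connects $(0,0)$ to every request. Each of its points is coordinatewise at most some request. Hence $\mathcal T$ describes a valid plain CNN with $Q\le q(2\kappa+|\mathcal T|)$.

The requests coming from one square counted by $N_k$ meet at most three dyadic squares of side $k$. Let $\Sigma=\sum_k kN_k$, summed over the powers of two below $K$. Then $|\mathcal T|\le1+6\Sigma$ and $\Sigma\ge N_1=\kappa$, so $Q\le9q\Sigma$. At most one term of $\Sigma$ has $k>\kappa$, and that term is less than $2\kappa\le2\tau$. Thus $\Sigma\le(\log_2\kappa+3)\tau$.

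Now let $\pi(j)=j$. If the path of a square of side $k$ meets layer $t$, the requests in that square belong to layers in $[t,t+4k-2]$. Over this range the points $(j-1,2\kappa-2j)$ move monotonically. They cross at most four vertical and eight horizontal lines of the grid of spacing $k$, so they occupy at most 13 squares. Each path meets a layer at most once, and there are $\lceil\log_2\kappa\rceil+1$ scales. Adding the main path gives the width bound. ∎

## D. Proof of Theorem 3

A *mask* of a plain CNN replaces the ReLU of each channel of each layer by the identity or by zero, making the same choice at all pixels. The masked network is affine and commutes with shifts.

**Lemma 10.** *Every 2-D plain CNN has a mask and an input $x^*$, with entries in $(0,1)$ on $\Omega$, with the following property. Near $x^*$, each feature whose receptive field lies in $\Omega$ equals its masked version.*

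*Proof.* Under any mask, each pre-activation has the form $\beta+\sum_h\langle\varphi_h,x(p+h)\rangle$. Only finitely many pairs $(\beta,\varphi)$ arise over all masks, layers and channels. Choose $\lambda\in(0,\infty)^2$ and $\nu\in(0,\infty)^q$ so that
$$c_\varphi:=\sum_h\lambda^h\langle\varphi_h,\nu\rangle\ne0\qquad\text{whenever }\varphi\ne0,$$
where $\lambda^h=\lambda_1^{h_1}\lambda_2^{h_2}$. This only requires avoiding the zeros of finitely many nonzero Laurent polynomials.

Set $x^*(p)=\eta\lambda^p\nu$ on $\Omega$ and zero elsewhere. For a receptive field inside $\Omega$, the pre-activation above takes the value $\beta+\eta\lambda^pc_\varphi$. For small $\eta>0$, this value is nonzero and its sign is independent of $p$, unless $\beta$ and $\varphi$ both vanish. In that case the pre-activation is identically zero. Choosing the mask layer by layer according to these signs proves the claim. ∎

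**Lemma 11.** *Let $\mathcal E$ be a finite-dimensional real subspace of a vector space over the field $\mathbb R(s)$. If its $\mathbb R(s)$-span has dimension $\mu$, then for all $k\ge0$,*
$$\dim_{\mathbb R}(\mathcal E+s\mathcal E+\dots+s^k\mathcal E)\ge\dim_{\mathbb R}\mathcal E+k\mu .$$

*Proof.* Denote the sum by $\mathcal E^{(k)}$. Multiplication by $s$ maps $\mathcal E^{(k+1)}/\mathcal E^{(k)}$ onto $\mathcal E^{(k+2)}/\mathcal E^{(k+1)}$, so the increments of dimension are nonincreasing. Also $\dim\mathcal E^{(k)}\ge(k+1)\mu$ for every $k$. Hence no increment is smaller than $\mu$. ∎

**Lemma 12** (Harmonic bound). *Let $V$ be a finite-dimensional real space of row vectors in $\mathbb R[X,Y]^n$ such that*
$$V\subset\mathbb R^n+XV+YV.\tag{3}$$
*Let $0\le\delta\le d$. Suppose that $f_1,\dots,f_N$ are combinations of elements of $V$ with polynomial coefficients of degree at most $\delta$. Suppose also that they have no terms of degree below $d$, and that their parts of degree $d$ are linearly independent over $\mathbb R$. Then*
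$$\dim V\ \ge\ N\sum_{i=\delta}^{d}\frac1{i+1}.$$

*Proof.* Let $M=\dim V$, and let the rows of the $M\times n$ matrix $\mathbf v$ be a basis of $V$. By (3),
$$\mathbf v=v_0+(XA_1+YA_2)\mathbf v$$
for constant matrices $v_0,A_1,A_2$. The homogeneous part of $\mathbf v$ of degree $i$ is therefore $(XA_1+YA_2)^iv_0$.

The matrix with rows $f_1,\dots,f_N$ is $\mathbf f=(C_0+\dots+C_\delta)\mathbf v$, where $C_h$ is homogeneous of degree $h$. Substitute $(X,Y)=(1,s)$ and put
$$A=A_1+sA_2,\qquad R_i=\sum_{h=0}^{\delta}C_h(1,s)\,A^{i-h}\quad(\delta\le i\le d).$$
The entries of $R_i$ have degree at most $i$. Moreover, $R_iA^kv_0$ is the part of $\mathbf f$ of degree $i+k$, evaluated at $(1,s)$. It vanishes if $i+k<d$, and its rows are independent over $\mathbb R$ if $i+k=d$.

Let $\mathcal M_i\subset\mathbb R(s)^M$ be the $\mathbb R(s)$-span of the rows of $R_\delta,\dots,R_i$, and let $\mathcal M_{\delta-1}=0$. Put
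$$\mu_i=\dim_{\mathbb R(s)}\mathcal M_i/\mathcal M_{i-1},\qquad\text{so that}\qquad\sum_i\mu_i\le M.$$
Let $\mathcal E_i$ be the real span of the rows of $R_i$ in this quotient. It spans the quotient over $\mathbb R(s)$. Right multiplication by $A^{d-i}v_0$ kills $\mathcal M_{i-1}$ and sends the rows of $R_i$ to vectors independent over $\mathbb R$. Hence $\dim_{\mathbb R}\mathcal E_i=N$.

Let $\mathcal W_i$ be the real space of vectors in $\mathcal M_i$ whose entries are polynomials of degree at most $d$. The map $\mathcal W_i\to\mathcal M_i/\mathcal M_{i-1}$ has kernel $\mathcal W_{i-1}$, and its image contains $\mathcal E_i+\dots+s^{d-i}\mathcal E_i$. Lemma 11 gives
$$\dim\mathcal W_i-\dim\mathcal W_{i-1}\ge N+(d-i)\mu_i .$$
On the other hand, projection onto a suitable set of $\sum_{i\le I}\mu_i$ coordinates is injective on $\mathcal M_I$. Thus $\dim\mathcal W_I\le(d+1)\sum_{i\le I}\mu_i$. Comparing the two estimates,
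$$\sum_{i=\delta}^{I}\big((i+1)\mu_i-N\big)\ge0\qquad\text{for every }\delta\le I\le d .$$
Summation by parts against the positive decreasing weights $1/(i+1)$ yields
$$\sum_{i=\delta}^d\Big(\mu_i-\frac N{i+1}\Big)\ge0,$$
which proves the lemma. ∎

### D.1 Proof

Take the selector of Lemma 8 with $\pi(j)=j$ and the binomial filter
$$(\Psi a)(p)=4^{-\rho}\sum_{i=0}^{2\rho}\binom{2\rho}{i}\,a\big(p+\omega-(0,i)\big).$$
Suppose that a plain CNN equals it. We may assume $\Delta<\kappa$, since otherwise the bound is trivial. Take the mask and the input $x^*$ from Lemma 10, and use the tube with $b=1$.

*The polynomial space.* Put $p_t=(L-t)\omega$. Identify the linear functional $a\mapsto a_i(p_0-h)$ with the monomial row vector $\zeta_1^{h_1}\zeta_2^{h_2}\mathbf e_i\in\mathbb R[\zeta_1,\zeta_2]^n$. Let $P_{t,c}$ be the linear part, with respect to the data, of channel $c$ of the masked feature $z^t(p_t)$.

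By shift invariance, the same channel at $p_t-h$ has linear part $\zeta^hP_{t,c}$. Each $P_{0,c}$ is constant. Each $P_{t+1,c}$ is a real combination of the vectors $\zeta^hP_{t,c'}$ with $h\in[0,2\rho]^2$. Define
$$V=\operatorname{span}_{\mathbb R}\big\{\zeta^hP_{t,c}:\ 0\le t<L,\ c\in[w_t],\ h\in[0,2\rho]^2\big\},$$
so that $\dim V\le r^2Q$.

Put $X=\zeta_1$, $Y=1+\zeta_2$, and $V'=\mathbb R^n+XV+YV$. If $v\in V\cap V'$, then $\zeta_1v=Xv$ and $\zeta_2v=Yv-v$ lie in $V'$. Induction on $t$, and on $h$ for fixed $t$, shows that every generator of $V$ lies in $V'$. Thus (3) holds.

*The selected outputs.* Let $V^+$ be defined like $V$, but with $h\in[0,\rho\Delta+2\rho]^2$. Its generators are the linear parts of the masked features on the sets $U_t\cup H_t$.

Fix $j\in[\kappa]$, and change the address of $x^*$ at the single pixel $2\kappa\omega\in U_0$ to $j/\kappa$. By Lemma 9, the features on each $H_t$ do not see this change. They still equal their masked versions under small perturbations of the data.

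Take a small data perturbation, supported in $\Omega$, that is annihilated by $V^+$. It vanishes on $U_0$, because of the generators with $t=0$. It also leaves every $z^t|_{H_t}$ unchanged. By Lemma 9, it leaves the output at the origin unchanged, so it is annihilated by each functional $a\mapsto(\Psi^ja)_i(j\omega)$. These functionals therefore belong to $V^+$. As polynomials, they are
$$f_{j,i}=(\zeta_1\zeta_2)^{\rho(L-2j)}\,(Y/2)^{2\rho j}\,\mathbf e_i,\qquad j\in[\kappa],\ i\in[n].$$

*Conclusion.* Since $\zeta_2=Y-1$, the lowest-degree term of $f_{j,i}$ is
$$\pm4^{-\rho j}X^{\rho(L-2j)}Y^{2\rho j}\mathbf e_i .$$
These $n\kappa$ terms are independent, and all have degree $d=\rho L$. Every element of $V^+$ is a combination of elements of $V$ with coefficients of degree at most $\delta=2\rho\Delta\le d$. Lemma 12 gives
$$r^2Q\ \ge\ n\kappa\ln\frac{\rho L+2}{2\rho\Delta+1}\ \ge\ \frac{q\kappa}{5}\ln\frac{\kappa}{\Delta+1}.\qquad∎$$

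## E. Proof of Proposition 4

Let $k=\lceil\sqrt\kappa\,\rceil$. We restart the encoder every $k$ layers and accumulate each skipped sum shortly before it is used. Put
$$t_j=2\kappa-j,\qquad I_t=\{l\in[\kappa]:\ l\le t,\ l\equiv t\pmod k\}.$$
Then $|I_t|\le k$. For $1\le t<2\kappa$, layer $t$ holds the following signals.

1. The feature $\xi^1$, and $\xi^l$ for all $l\in I_t$.
2. The feature $\tilde\xi^{2\kappa-t}$, if $t\ge\kappa$.
3. For each $j$ with $t_j-k<t\le t_j$, the pair $(y^j_t)^\pm$, where
$$y^j_t=\sum_{t_j-k<t'<t}\ \sum_{l\in I_{t'}}\tilde S^{j,l}\xi^l .$$

These take at most $(k+1)q+q+2kq$ channels.

If $l\in I_{t+1}$, then $l=1$ or $l-1\in I_t$, so one layer updates the first group. One layer also updates the partial sums.

Since $t_j\ge\kappa$, the sets $I_{t'}$ with $t_j-k<t'\le t_j$ partition $[\kappa]$. Hence
$$\sum_{l=1}^\kappa\tilde S^{j,l}\xi^l=y^j_{t_j}+\sum_{l\in I_{t_j}}\tilde S^{j,l}\xi^l .$$
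This is a convolution of layer $t_j$, so layer $t_j+1$ can compute $\tilde\xi^{j-1}$. The last layer outputs only $\tilde\xi^0$. ∎

## F. Proof of Theorem 5

Take the selector of Lemma 8 with the shift $(\Psi a)(p)=a(p+(\rho,0))$. Fix $k\in[\kappa]$ and use the tube with $b=\rho k$. If the address is $j/\kappa$ on $B+2\kappa\omega$, the output on $B$ contains the data on
$$Z_j=B+\rho\,(j+\pi(j),\ j).$$
The union $Z=\bigcup_jZ_j$ lies in $\Omega$. It misses $U_0$, since its second coordinates are below $2\rho\kappa$.

Choose one index $j$ from each of the $N_k$ occupied squares. If a given pixel lies in $Z_j$, then $j$ is confined to $k$ consecutive integers and $\pi(j)$ to $2k-1$ consecutive integers. So the pixel lies in at most six of the chosen blocks, and
$$|Z|\ge\rho^2k^2N_k/6.$$

Let the data range over $[0,1]^{n|Z|}$ on $Z$. Set all other inputs to zero, except for the address on $B+2\kappa\omega$. By Lemma 9, the features $z^t|_{H_t}$, $0\le t<L$, form a continuous map
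$$\Theta:[0,1]^{n|Z|}\to\mathbb R^{4\rho^2(k+\Delta+1)Q}$$
that does not depend on the address.

The Borsuk–Ulam theorem states that a continuous map $S^{N-1}\to\mathbb R^M$ with $M<N$ identifies two antipodal points. Suppose that $4\rho^2(k+\Delta+1)Q<n|Z|$. Then some $a$ on the boundary of the cube satisfies $\Theta(a)=\Theta(\mathbf 1-a)$.

One coordinate of $a$, located in some $Z_j$, equals $0$ or $1$. With address $j/\kappa$, the selector's outputs for $a$ and $\mathbf 1-a$ differ by $1$ in some entry on $B$. By Lemma 9, the local network gives the same output on $B$ for both. Its error is therefore at least $1/2$, a contradiction.

Consequently $4\rho^2(k+\Delta+1)Q\ge n|Z|$, which gives the stated bound. For the transposed wiring, take $k=\sqrt\kappa$ and $\Delta=0$, and use $N_k=\kappa$ and $Q\le2\kappa w$. ∎

## G. Proof of Theorem 6

**Lemma 13.** *Let $h_1,\dots,h_M$ be continuous piecewise affine functions of $(\alpha,\beta,a)\in[0,1]^{2+N}$, each independent of $\alpha$ or independent of $\beta$. If their values determine*
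$$G(\alpha,\beta,a)=\sum_{i=1}^N\sigma(a_i-\alpha+\beta),$$
*then $M\ge N$.*

*Proof.* Regard each $h_i$ as a function of $(\gamma,a)$, where $\gamma$ is whichever of $\alpha,\beta$ it uses. There are finitely many hyperplanes $\ell_0(\gamma)+\ell_1(a)=0$, with $\ell_0$ affine and $\ell_1$ linear, such that all the $h_i$ are affine on any convex set that avoids them.

Choose a closed interval $I\subset(0,1)$ of positive length on which no nonzero $\ell_0$ vanishes. Choose $a^*\in(0,1)^N$ with distinct coordinates, such that $\ell_1(a^*)\neq0$ whenever $\ell_0\equiv0$. For sufficiently small $0<\eta<|I|$, the segment $I\times\{\eta a^*\}$ avoids all the hyperplanes. So does $I\times O$, for a small open ball $O$ around $\eta a^*$.

The map $h=(h_1,\dots,h_M)$ is thus affine on the convex set $\mathcal C=I^\circ\times I^\circ\times O$. Since $h$ determines $G$, every gradient of $G$ in $\mathcal C$ lies in the row space of the linear part of $h$.

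For each $i$, the set $\mathcal C$ contains a point with $a=\eta a^*$ and $\alpha-\beta=\eta a_i^*$. Only the $i$-th term of $G$ changes slope there, so the gradient jumps by $(-1,1,\mathbf e_i)$. These $N$ independent vectors lie in a space of dimension at most $M$. ∎

### G.1 Proof

Let $\kappa=k^2$ and $T=2\kappa-k$. The input has $n$ data channels $a$ and two further channels $u,v$. The encoder computes
$$\xi^l(p)=\big(a(p+\rho l),\ 0,\ u(p+\rho l),\ v(p-\rho l)\big).$$
Write $g^j,\bar g^j$ for the first two blocks of $\tilde\xi^j$, each with $n$ channels. Decoder layers $j>k$ set these blocks to zero and keep shifting $u$ and $v$. Layers $j\le k$ copy the last two channels and compute
$$g^{j-1}(p)=\sigma\big(a(p+\rho\pi(j))-u(p+\rho T)+v(p-\rho T)\big),\qquad \bar g^{j-1}=g^j+\bar g^j .$$
This is a network (1) with no biases and with weights in $\{0,\pm1\}$.

Let $B=[0,\rho k)$. For $j\le k$ we have $\pi(j)=1+k(j-1)$, so the blocks $B+\rho\pi(j)$ are disjoint. Let the data vary on these blocks, which gives $N=n\rho\kappa$ variables. Put $u=\alpha$ on $B+\rho T$ and $v=\beta$ on $B-\rho T$, and set all other inputs to zero. Summing $g^0+\bar g^0$ over $B$ and over the channels gives the function $G$ of Lemma 13.

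Consider layer $t=2\kappa-2k$ of a piecewise affine local network equal to this one. The output on $B$ is determined by the features of that layer on $B+[-\rho(L-t),\rho(L-t)]$. There are $\rho(5k+2\Delta)\,w_t$ such features, and their receptive fields do not wrap around.

Each of these receptive fields has diameter $2\rho t$. This is less than the distance $2\rho T-\rho k+1$ between the two blocks $B\pm\rho T$. Hence no such feature depends on both $\alpha$ and $\beta$. Lemma 13 gives
$$\rho(5k+2\Delta)\,w_t\ge n\rho\kappa,$$
and the theorem follows from $n\ge q/5$. ∎
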